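\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Worst-case limits of test data reuse: sample splitting is asymptotically optimal for few rounds, and no polynomial correction suffices for many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator with one test dataset would like to use it for every modification of a machine learning model, including those designed after earlier decisions were announced.
Recent work shows that such reuse costs at most polylogarithmic factors when the dataset is large.
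We ask whether it must cost anything beyond an ordinary multiplicity correction, and show that it must.
We consider jointly normal test statistics with known correlations, control of the family-wise error rate, and a worst-case developer who may know the population.
The testing procedure is unrestricted.
If modifications arrive in $R$ rounds of $M$ each, with $M\to\infty$ and $R=o(\ln M)$, the smallest improvement that can be approved with nontrivial power in every round is $(1+o(1))\sqrt{2R\ln M}$ standard errors.
This is exactly what one gets by giving each round its own part of the data.
If $T$ modifications arrive one at a time, the required improvement is $\Omega(\ln T)$ standard errors, the critical value of a Bonferroni correction for $T^{\Omega(\ln T)}$ hypotheses.
Both bounds hold even when almost every modification is beneficial.
It follows that estimating $T$ adaptive statistical queries to within $\gamma\le1/T$ takes $\Omega(\ln^2T/\gamma^2)$ observations, a factor $\ln T$ more than for prespecified queries.
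The exact order for one-at-a-time submissions remains open.
\end{abstract}

\section{Introduction}

A deployed prediction model is rarely left unchanged, and each proposed modification has to be shown acceptable before it replaces the current version.
Labeled test data can be scarce, particularly for medical devices, so the same dataset tends to be used repeatedly.
Later modifications then depend on the test data through the earlier decisions.
A multiplicity correction designed for prespecified hypotheses no longer applies.

\citet{Feng2022} treat this as a problem of controlling the family-wise error rate (FWER).
With $T$ approve-or-deny decisions, the developer's strategy is a tree of $2^T-1$ hypotheses, and a Bonferroni correction over the tree is valid.
They gain power by recycling alpha when modifications are beneficial and by using the correlation between the observed test statistics.
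They point out that a correction factor of order $T$ should be enough for a developer who follows a prespecified plan.
This raises the question of how close the best procedure can come to that benchmark when the developer does adapt.

There are reasons for optimism.
Noise addition reduces the sample size for $T$ adaptive queries from order $T$, the cost of sample splitting, to about $\sqrt T$ \citep{Dwork2015,Bassily2016}.
\citet{Gribelyuk2026} recently showed that in large datasets the overhead is only polylogarithmic.
To our knowledge, no lower bound for unrestricted procedures separated adaptive from prespecified testing once the sample size is much larger than $T$.
It was therefore conceivable that a good use of correlations would make reuse free.

We show that it is not free, and we find its exact price when the number of rounds is small.
Suppose that the developer submits $M$ modifications per round and that nearly all of them are improvements by $\Delta$ standard errors.
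A Bonferroni test of one round would need a fraction $2\ln M/\Delta^2$ of the dataset.
Our main theorem says that, for normal statistics and up to a small multiple of $\ln M$ rounds, a suitable developer makes \emph{every} valid procedure use up this fraction in each round in which it approves a fixed share of the submissions.
None of it can be recovered later.
This has three consequences.
\begin{enumerate}
\item For $R=o(\ln M)$ rounds, sample splitting is asymptotically optimal, including its constant. For $R\le\ln M$ it is optimal up to a constant factor.
\item For $T$ modifications submitted one at a time, the margin must be $\Omega(\ln T)$, against $\sqrt{2\ln T}$ for prespecified ones. No procedure matches the power of a correction factor that is polynomial in $T$.
\item For classification accuracy at a tolerance $\gamma$ that is polynomially small in $T$, the sample size must be $\Omega(\ln^2T/\gamma^2)$.
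\end{enumerate}
The bounds cover randomized procedures and procedures that know every correlation, including those of counterfactual modifications.
They are asymptotic worst-case statements, and the developer is allowed to know the population.

\section{Problem Setup}

Each modification $f$ has a true performance $\psi(f)$ and an estimate $Z(f)$ computed from the test dataset.
In a \emph{normal test set}, the estimates are jointly normal with means $\psi(f)$, known covariances, and variances at most one.
Performance is thus measured in standard errors.
This is the large-sample model from which \citet{Feng2022} compute their significance thresholds.
Section~\ref{sec:accuracy} treats finite samples of labeled data.

Testing proceeds in $R$ rounds.
In each round the developer submits $M$ modifications, each with a threshold $\delta$ that defines the null hypothesis
\[
H:\ \psi(f)\le\delta .
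\]
The procedure approves or denies each one, so $T=RM$ hypotheses are tested in all.
The developer may use $\psi$, the earlier decisions, and independent randomness.
The procedure may be any randomized function of the test set and the submissions so far.

A modification is \emph{unacceptable} if $\psi(f)\le\delta$, and \emph{$\Delta$-beneficial} if $\psi(f)\ge\delta+\Delta$.
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.
We impose two requirements, each for every $\psi$ and every developer.
\begin{itemize}
\item A procedure is \emph{valid} if the probability of approving at least one unacceptable modification is at most $\alpha$.
\item It has \emph{margin $\Delta$} if, with probability at least $1-\beta$, no round denies more than $M/2$ modifications that are $\Delta$-beneficial.
\end{itemize}
The power requirement is deliberately weak, which strengthens the lower bounds.
Let $\Delta^*(R,M)$ be the infimum of those $\Delta$ for which every normal test set admits a valid procedure with margin $\Delta$.

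Our lower bounds use the \emph{linear test set} in dimension $N$.
Its modifications are the unit vectors $u\in\R^N$, and
\[
\psi(u)=\ip u\theta,\qquad Z(u)=\ip uZ,\qquad Z\sim\Nor(\theta,I_N).
\]
The procedure sees the whole vector $Z$.
Proofs of the theorems are in the Appendix.

\subsection{Sample splitting}

Splitting the observations into $R$ equal parts gives $R$ independent estimates, each with $R$ times the variance.
In a normal test set the same is achieved by $Z^{(i)}=Z+\sqrt R\,(G_i-\bar G)$, where $G_1,\dots,G_R$ are independent centered normal processes with the covariance of $Z$ and $\bar G$ is their average \citep[see, e.g.,][]{Neufeld2024}.
Let $z_q$ be the upper $q$ quantile of $\Nor(0,1)$.
In round $i$, approve $f$ when $Z^{(i)}(f)>\delta+\sqrt R\,z_{\alpha/T}$.

The submissions of round $i$ are independent of $Z^{(i)}$, so this procedure is valid by a union bound.
Take $\Delta=\sqrt R\,(z_{\alpha/T}+z_{\beta/(2R)})$.
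Each $\Delta$-beneficial modification is denied with probability at most $\beta/(2R)$.
By Markov's inequality, a round denies more than $M/2$ of them with probability at most $\beta/R$.
Hence, as $M\to\infty$ with $R\le\ln M$,
\begin{equation}
\Delta^*(R,M)\le\sqrt R\,\bigl(z_{\alpha/T}+z_{\beta/(2R)}\bigr)=(1+o(1))\sqrt{2R\ln M}.
\label{eq:split}
\end{equation}
This procedure reuses no data and recycles no alpha.

\subsection{A developer who exhausts the test set}

Our developer keeps a rough guess $\hat\theta$ of $\theta$ and a subspace $E$ that contains the error $\hat\theta-\theta$.
It knows $\theta$, but sets its thresholds from the guess so that its submissions give little away.
The strategy has three steps.
Write $s\approx\Delta/\sqrt{2\ln M}$.

First, the developer submits $M$ well-spread directions in $E$, with thresholds slightly more than $\Delta$ below the guessed performance.
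Almost all of these modifications are $\Delta$-beneficial.
If no unacceptable one is approved, each approval confines $\theta$ to a half-space.
We show that \emph{any} fixed fraction of these half-spaces, together with the known accuracy of the guess, confines $\theta$ to a convex body of small mean width.
The body has no more volume than a ball of radius $s\sqrt{\dim E}$.
So the decisions reveal as much as a normal observation of $\theta$ with precision $1/s^2$, however the approved set was chosen.

Second, the developer turns the body into a new guess.
The body need not be round, so its center may be a poor guess.
The developer therefore simulates one more normal observation of $\theta$ and combines it with the body.
The precision of the result is about $1/s^2$ plus the precision of the simulated observation.

Third, the developer replaces $E$ by a much smaller random subspace that contains the error of the new guess.
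The same total error now lies in fewer dimensions.
We show that this multiplies the procedure's posterior density for $\theta$ by a high power of the distance to the guess.
The logarithm of that factor is convex in almost all directions, with curvature close to the precision of the guess.

The test data contribute a concave term of curvature one to the log posterior.
Each such round contributes a net convex term of curvature about $1/s^2$.
A density cannot place much mass where its logarithm is convex on average over directions.
Hence there can be at most about $s^2$ such rounds.
Algorithm~\ref{alg} gives the strategy in full, and it does not depend on the procedure being attacked.

\begin{algorithm}[t]
\begin{algorithmic}
\Require Constants $\varepsilon,\eta,\rho,s$ and dimensions $N_0>\dots>N_R$ from the proof of Theorem~\ref{thm:main}; $\theta\in\R^{N_0}$.
\State Set $j=0$, $E_0=\R^{N_0}$ and $\hat\theta_0=0$.
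\For{each of the $R$ rounds}
\State Place the vectors $u_1,\dots,u_M$ of Lemma~\ref{lem:list} in $E_j$, using a basis determined by $E_j$.
\State Submit each $u_i$ with threshold $\delta_i=\ip{u_i}{\hat\theta_j}-(1+\eta)\Delta$. Let $A$ be the approved set.
\If{$|A|\ge\varepsilon M$}
\State $K=\{y\in E_j:\ |y|^2\le2\rho N_j,\ \ip{u_i}{y}\le(1+\eta)\Delta/s\text{ for all }i\in A\}$.
\State With $x=(\hat\theta_j-\theta)/s$, simulate $\xi_t$, $m_t$ and $\mathcal T$ in $E_j$ as defined before Lemma~\ref{lem:filter}.
\State Draw $t_{j+1}$ uniformly from $\mathcal T$ if its length is at least $\kappa\tau$, and from $[0,\tau]$ otherwise.
\State $\hat\theta_{j+1}=\hat\theta_j-s\,m_{t_{j+1}}$.
\State Draw $E_{j+1}$ uniformly among the $N_{j+1}$-dimensional subspaces of $E_j$ containing $\hat\theta_{j+1}-\theta$.
\State Increase $j$ by one.
\EndIf
\EndFor
\end{algorithmic}
\caption{A developer for the linear test set.}
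\label{alg}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For each $\varepsilon\in(0,1)$ there are $c>0$ and $M_0$ such that the following holds for all $M\ge M_0$, $R\le c\ln M$ and $\Delta>0$.
There exist a linear test set of dimension at most $M^\varepsilon$, a normal prior for $\theta$, and a developer such that, against any procedure, with probability at least $1-M^{-c}$ we have $|\theta|\le\Delta M^\varepsilon$ and at least one of the following:
\begin{enumerate}
\item[(A)] An unacceptable modification is approved.
\item[(B)] In every round at least $(1-\varepsilon)M$ submissions are $\Delta$-beneficial, and the number of rounds with $\varepsilon M$ or more approvals is at most
\[
(1+\varepsilon)\,\frac{\Delta^2}{2\ln M}.
\]
\end{enumerate}
\end{theorem}

\subsection{Modifications submitted in batches}

A procedure with margin $\Delta$ has to approve a substantial share of this developer's submissions in all $R$ rounds.
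Theorem~\ref{thm:main} then gives a lower bound that matches \eqref{eq:split}.
In particular, two large batches require asymptotically twice the data of one, just as if a new test set were collected for the second.

\begin{theorem}
\label{thm:batch}
If $M\to\infty$ and $R=o(\ln M)$, then
\[
\Delta^*(R,M)=(1+o(1))\sqrt{2R\ln M}.
\]
Moreover, there is an absolute constant $c_1>0$ such that, for all large $M$ and all $R$,
\[
\Delta^*(R,M)\ge c_1\sqrt{\min\{R,\ln M\}\,\ln M}.
\]
So $\Delta^*(R,M)$ has order $\sqrt{R\ln M}$ throughout $R\le\ln M$.
\end{theorem}

\subsection{Modifications submitted one at a time}

We now return to the protocol of \citet{Feng2022}, in which a decision follows every submission.
A developer is free to ignore feedback, and so can treat $T$ submissions as about $\ln T$ batches.
The resulting bound applies even to procedures that may wrongly deny half of all submissions.

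\begin{theorem}
\label{thm:seq}
There is an absolute constant $c_2>0$ such that, for all large $T$, the following holds on some linear test set of dimension at most $T$.
Suppose that a procedure for $T$ modifications submitted one at a time is valid.
Suppose also that, for every $\theta$ and every developer, with probability at least $1-\beta$ it denies at most $T/2$ modifications that are $\Delta$-beneficial.
Then
\[
\Delta\ge c_2\ln T .
\]
\end{theorem}

A Bonferroni correction for $m$ prespecified hypotheses has critical value $(1+o(1))\sqrt{2\ln m}$.
The margin in Theorem~\ref{thm:seq} therefore corresponds to $m=T^{\Omega(\ln T)}$.
Alpha-recycling and correlation adjustments cannot bring the worst case down to the power of a correction factor $T^C$, for any fixed $C$.

\section{Testing the accuracy of a classifier}
\label{sec:accuracy}

Now let the test set consist of $n$ independent and identically distributed (IID) labeled observations, and let $\psi(f)$ be the accuracy of a classifier $f$.
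Validity and margin are defined as before and are required for every population.
We write $\gamma$ for the margin on the accuracy scale.
Linear classifiers for two normal classes reproduce the linear test set exactly, which gives the following bounds.

\begin{theorem}
\label{thm:acc}
Fix $\nu>0$. There is $c_\nu>0$ such that the following hold for valid procedures.
\begin{enumerate}
\item[(a)] For $R$ rounds of $M$ classifiers, with $M$ large, a margin $\gamma\le M^{-\nu}$ requires
$n\ge c_\nu\min\{R,\ln M\}\ln M/\gamma^2$.
If $R=o(\ln M)$, it requires $n\ge(1-o(1))\,R\ln M/(\pi\gamma^2)$.
\item[(b)] For $T$ classifiers submitted one at a time, with $T$ large, meeting the power requirement of Theorem~\ref{thm:seq} at a margin $\gamma\le T^{-\nu}$ requires
$n\ge c_\nu\ln^2T/\gamma^2$.
\end{enumerate}
\end{theorem}

For $R\le\ln M$, sample splitting with Hoeffding's inequality uses $n=(1+o(1))R\ln M/(2\gamma^2)$.
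When $R=o(\ln M)$, part (a) shows that reuse can save at most a factor $\pi/2+o(1)$ over this.

A statistical query asks for the population mean of a function with values in $[0,1]$, and accuracy is an example.
For $T$ prespecified queries, $O(\ln T/\gamma^2)$ observations give simultaneous error at most $\gamma$.

\begin{corollary}
\label{cor}
Suppose that a mechanism answers $T$ adaptively chosen statistical queries to within $\gamma$, simultaneously with probability at least $2/3$, for every distribution on every finite domain.
If $\min\{T,1/\gamma\}$ exceeds an absolute constant, its sample size satisfies
\[
n=\Omega\!\left(\frac{\ln^2\min\{T,1/\gamma\}}{\gamma^2}\right).
\]
\end{corollary}

\section{Related Work}

Limiting the feedback and correcting for all possible histories underlies the Ladder \citep{Blum2015} and the graphical procedures of \citet{Feng2022}.
\citet{Mania2019} reduce the correction when models are similar.
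\citet{Sun2026} allocate error over promotion histories, and show that comparable growth of the threshold is necessary within a class of threshold rules.

For statistical queries, \citet{Dwork2015} show that $O(R\ln T/\gamma^2)$ observations suffice for $R$ rounds of adaptivity.
Theorem~\ref{thm:acc}(a) shows that this is optimal for $R\le\ln M$ and polynomially small $\gamma$.
The best general upper bound that we know is $(\sqrt T/\gamma+1/\gamma^2)\,\mathrm{polylog}(T/\gamma)$, for finite domains and constant failure probability \citep{Gribelyuk2026}.
Corollary~\ref{cor} shows that the factor multiplying $1/\gamma^2$ cannot be lowered to its prespecified value $\ln T$.

Earlier lower bounds for unrestricted mechanisms rest on fingerprinting codes \citep{Hardt2014,Steinke2015}.
They give about $\sqrt T/\gamma$ observations, which is below the prespecified cost when $T\ll1/\gamma^2$.
\citet{Lyu2025} obtain order $\sqrt R/(\gamma^2\ln(1/\gamma))$ with $R$ rounds of $1/\gamma^2$ queries each.
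Stronger bounds are known for restricted mechanisms.
These include mechanisms whose answers must also be close to the sample means \citep{Nissim2018,Lyu2025}, and, in a normal model, mechanisms that announce their noise distribution before seeing the query \citep{Wang2016}.
Our developer, like the analysts in these attacks, knows the population.
\citet{Elder2016} discusses this assumption and studies a model without it.

Several ingredients of our proof are classical.
Combining earlier errors into a new query is the standard attack on a reused holdout \citep{Dwork2015,Blum2015}.
Lemma~\ref{lem:list} is a one-sided relative of the estimates for random polytopes of \citet{Gluskin1989}, made to hold for every large subset of the constraints.
Lemma~\ref{lem:filter} uses the pathwise relation between information and filtering error \citep{Duncan1970,Venkat2012}.
Lemma~\ref{lem:subspace} is a case of the Blaschke--Petkantschin formula \citep{Schneider2008}.
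The integration by parts in Lemma~\ref{lem:laplace} is of the kind used for the van Trees inequality \citep{Gill1995}.

\section{Conclusion}

Under FWER control, approving many modifications consumes information that no choice of procedure can get back.
For $o(\ln M)$ rounds of $M$ modifications on a normal test set, the loss is asymptotically the same as discarding the data after each round.
For one-at-a-time submissions it forces a superpolynomial correction.
Worst-case savings of more than a constant factor over splitting can begin only after order $\ln M$ rounds.
Before that point, such savings must come from limits on the developer, such as staying close to a prespecified update plan.

We have not determined the optimal margin beyond order $\ln M$ rounds.
In particular, we do not know whether the bound $\ln T$ in Theorem~\ref{thm:seq} is attained.
Our constants are also not meant for small problems: the results do not assess particular procedures at, say, $T=15$.

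\appendix

\section{Proofs}

Let $B$ be the unit ball in $\R^N$ and let $\omega$ be uniform on the unit sphere.
For a compact convex set $K$, write $w(K)=\E\max_{y\in K}\ip\omega y$, which is half its mean width.
We use three standard facts \citep[see, e.g.,][]{Artstein2015}:
\begin{itemize}
\item Urysohn's inequality, $\vol(K)\le\vol(B)\,w(K)^N$;
\item the bound $\vol(B)\le(2\pi e/N)^{N/2}$;
\item the Poincar\'e inequality on the sphere, $\Var h(\omega)\le r^2/(N-1)$ for $r$-Lipschitz $h$.
\end{itemize}

\begin{lemma}
\label{lem:list}
Fix $\varepsilon,\eta\in(0,1)$ and put $b=\sqrt{2(1-\eta)\ln M}$.
For all large $M$ and every integer $N\in[M^{\eta/20},M^{\eta/8}]$, there are unit vectors $u_1,\dots,u_M\in\R^N$ such that:
\begin{enumerate}
\item[(a)] $M^{-1}\sum_iu_iu_i^\top\preceq(2/N)I$.
\item[(b)] For all $D,r>0$ and every $A\subseteq\{1,\dots,M\}$ with $|A|\ge\varepsilon M$, the set
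$K=\{y:|y|\le r,\ \ip{u_i}y\le D\text{ for }i\in A\}$ satisfies
\[
w(K)\le\frac{D\sqrt N}{b}+\frac{5r}{\varepsilon b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\Pr(\omega_1\ge b/\sqrt N)$.
Write $\omega=g/|g|$ with $g=(g_1,g')$ standard normal.
Since $|g'|^2\le N$ with probability at least $1/2$,
\[
p\ge\tfrac12\Pr\Bigl(g_1\ge b/\sqrt{1-b^2/N}\Bigr)\ge M^{-1+\eta/2}
\]
for large $M$. Thus $Mp\ge N^4$.

Draw the $u_i$ independently and uniformly from the sphere.
For each $\omega$, let $I_i$ indicate $\ip{u_i}\omega\ge b/\sqrt N$, let $u_i^\perp=u_i-\ip{u_i}\omega\omega$, and define
\[
q(\omega)=\frac1{Mp}\sum_iI_i,\qquad V(\omega)=\frac1{Mp}\sum_iI_i\,u_i^\perp(u_i^\perp)^\top .
\]
Fix $\omega$ and average over the $u_i$.
Then $\E q=1$ and $\Var q\le1/(Mp)$, so $\E q^2\le2$.
By symmetry about $\omega$ we have $\E V\preceq I/(N-1)$.
Also $\E\|V-\E V\|_F^2\le1/(Mp)\le N^{-4}$, so the operator norm satisfies $\E\|V\|\le2/N$.
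Likewise $\E\|M^{-1}\sum_iu_iu_i^\top-I/N\|_F^2\le1/M$, so (a) fails with probability at most $N^2/M<1/3$.
By Markov's inequality, some choice of the $u_i$ satisfies (a) and
\[
\E_\omega\,q^2\le6,\qquad\E_\omega\|V\|\le6/N .
\]
Fix this choice. Expectations are now over $\omega$, and each $I_i$ has mean $p$.

Let $q_A=(Mp)^{-1}\sum_{i\in A}I_i$, so that $0\le q_A\le q$, $\E q=1$ and $\E q_A\ge\varepsilon$.
Let $h(\omega)=\max_{y\in K}\ip\omega y$, which is nonnegative because $0\in K$, and let $y$ attain the maximum.
If $i\in A$ and $I_i=1$, then
\[
D\ge\ip{u_i}y\ge\frac b{\sqrt N}\,h(\omega)+\ip{u_i^\perp}y .
\]
Summing over these $i$ and using Cauchy--Schwarz gives
$(b/\sqrt N)\,q_Ah\le Dq_A+r\sqrt{q\|V\|}$.
Taking expectations,
\[
\E[q_Ah]\le\frac{D\sqrt N}b\,\E q_A+\frac{\sqrt6\,r}b .
\]
The function $h$ is $r$-Lipschitz, so
\[
\E[q_Ah]\ge\E q_A\,\E h-\sqrt{\E q^2\,\Var h}\ge\E q_A\,w(K)-\frac{\sqrt6\,r}{\sqrt{N-1}} .
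\]
Combine the last two displays, divide by $\E q_A$, and use $\sqrt{N-1}\ge b$ and $2\sqrt6<5$.
\end{proof}

For $\eta\in(0,1)$, define the constants
\[
a=(1+\eta)^{-3},\qquad\tau=8/\eta^2,\qquad\zeta=\tfrac14\ln(1+\eta),\qquad\kappa=2\zeta a/\tau .
\]
Let $K\subset\R^N$ be compact and convex, and let $Q$ be uniform on $K^+=K+\eta\sqrt N\,B$.
For $x\in\R^N$ and a standard Brownian motion $W$ in $\R^N$, define
\[
\xi_t=tx+W_t,\qquad
m_t=\frac{\int y\,e^{\ip y{\xi_t}-t|y|^2/2}\,Q(dy)}{\int e^{\ip y{\xi_t}-t|y|^2/2}\,Q(dy)},\qquad
\mathcal T=\Bigl\{t\in[0,\tau]:|x-m_t|^2\le\frac N{a+t}\Bigr\}.
\]
Note that $m_t$ is a function of $K$, $t$ and $\xi_t$ only.

\begin{lemma}
\label{lem:filter}
Suppose that $w(K)\le\sqrt N$, that $x\in K$, and that $N$ is large in terms of $\eta$.
Then $\mathcal T$ has length at least $\kappa\tau$ with probability at least $1-3/(\zeta^2N)$.
\end{lemma}

\begin{proof}
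Let $L_t=\int\exp(\ip{y-x}{W_t}-t|y-x|^2/2)\,Q(dy)$.
As a function of $y$, the integrand is proportional to the weight that defines $m_t$.
So It\^o's formula gives $dL_t=L_t\ip{m_t-x}{dW_t}$, and
\begin{equation}
\ln L_\tau=U-\tfrac12S,\qquad U=\int_0^\tau\ip{m_t-x}{dW_t},\qquad S=\int_0^\tau|m_t-x|^2\,dt .
\label{eq:ito}
\end{equation}
Completing the square, with $G$ an independent standard normal vector,
\[
L_\tau=\frac{e^{|W_\tau|^2/(2\tau)}\,(2\pi/\tau)^{N/2}}{\vol(K^+)}\;
\Pr\Bigl(x+\frac{W_\tau}\tau+\frac G{\sqrt\tau}\in K^+\Bigm|W_\tau\Bigr).
\]
By Chebyshev's inequality, $(1-\zeta)N\le|W_\tau|^2/\tau\le2N$ except with probability $2/(\zeta^2N)$.
On this event $|W_\tau|/\tau\le\eta\sqrt N/2$.
Also $|G|/\sqrt\tau\le\eta\sqrt N/2$ with probability at least $1/2$.
Since $x\in K$, the conditional probability above is at least $1/2$.
Urysohn's inequality and $w(K^+)\le(1+\eta)\sqrt N$ give $\vol(K^+)\le(2\pi e)^{N/2}(1+\eta)^N$.
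Therefore
\[
-2\ln L_\tau\le N\bigl[\ln\bigl(\tau(1+\eta)^2\bigr)+\zeta\bigr]+2\ln2 .
\]

With $\lambda=N^{-1/2}$, the variable $e^{\lambda U-\lambda^2S/2}$ has mean at most one.
Hence $U\le\lambda S/2+\sqrt N\ln N$ except with probability $1/N$.
On both events, \eqref{eq:ito} gives $(1-\lambda)S\le-2\ln L_\tau+2\sqrt N\ln N$.
For large $N$ this implies
\[
S\le N\bigl[\ln\bigl(\tau(1+\eta)^2\bigr)+2\zeta\bigr].
\]
On the other hand, writing $|\mathcal T|$ for the length,
\[
S\ge\int_0^\tau\frac N{a+t}\,dt-\frac{N|\mathcal T|}a
\ge N\bigl[\ln\bigl(\tau(1+\eta)^2\bigr)+4\zeta\bigr]-\frac{N|\mathcal T|}a .
\]
It follows that $|\mathcal T|\ge2\zeta a=\kappa\tau$.
\end{proof}

\begin{lemma}
\label{lem:subspace}
Let $Y$ have density $f$ on $\R^N$.
Given $Y$, let $E$ be uniform among the $d$-dimensional subspaces that contain $Y$.
Then, given $E$, the vector $Y$ has a density on $E$ proportional to $f(y)|y|^{N-d}$.
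\end{lemma}

\begin{proof}
Consider pairs $(\omega,E)$ in which $\omega$ is a unit vector in a $d$-dimensional subspace $E$.
The orthogonal group acts transitively on these pairs, so they carry a unique invariant probability measure.
It can be generated by drawing $\omega$ uniformly and then $E\ni\omega$ uniformly.
It can also be generated by drawing $E$ from the uniform law $\sigma$ on subspaces, and then $\omega$ from the uniform law $\sigma_E$ on the unit sphere of $E$.
In polar coordinates $Y=r\omega$, the joint law of $(r,\omega,E)$ is therefore proportional to
$f(r\omega)\,r^{N-1}\,dr\,\sigma_E(d\omega)\,\sigma(dE)$.
Finally, $r^{d-1}\,dr\,\sigma_E(d\omega)$ is proportional to Lebesgue measure on $E$.
\end{proof}

\begin{lemma}
\label{lem:laplace}
Let $\rho\ge2$ and $k\ge12\rho$.
Let $\mathcal H$ be an affine subspace of $\R^N$ of dimension $d\ge k$.
Suppose that $\theta$ has a density on $\mathcal H$ of the form
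\[
f(z)\propto\exp\bigl(\ip vz-\Lambda|z|^2/2\bigr)\prod_{j=1}^J|z-y_j|^{n_j},
\]
where $\Lambda>0$, $v,y_1,\dots,y_J\in\R^N$, and every $n_j\ge k$.
Put $\Gamma(z)=\sum_jn_j/|z-y_j|^2$. Then
\[
\Pr\bigl(\Gamma(\theta)\ge(1+1/\rho)\Lambda\bigr)\le2048\rho^3/k^2 .
\]
\end{lemma}

\begin{proof}
All derivatives are taken along $\mathcal H$, and $\nabla^2$ denotes the Laplacian.
Let $P$ be the projection onto the directions of $\mathcal H$.
For any $y\in\R^N$,
\[
\nabla^2\ln|z-y|=\frac d{|z-y|^2}-\frac{2|P(z-y)|^2}{|z-y|^4}\ge\frac{d-2}{|z-y|^2}.
\]
Hence $\nabla^2\ln f\ge(d-2)\Gamma-d\Lambda$.

Choose a smooth $g:\R\to[0,1]$ that is zero up to $1+1/(2\rho)$, is one from $1+1/\rho$ on, and has $|g'|\le4\rho$.
Put $\chi=g(\Gamma/\Lambda)$.
This function is smooth, because it equals one near each $y_j$.
Where $\chi>0$,
\[
\nabla^2\ln f\ge\Lambda\Bigl(\frac d{2\rho}-3\Bigr)\ge\frac{\Lambda k}{4\rho}.
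\]
Since $|z-y_j|^{-2}\le\Gamma/k$ for every $j$, we have $|\nabla\Gamma|\le2\sum_jn_j|z-y_j|^{-3}\le2\Gamma^{3/2}/\sqrt k$.
Where $\nabla\chi\ne0$ we have $\Gamma\le2\Lambda$, so $|\nabla\chi|^2\le512\rho^2\Lambda/k$ everywhere.

The density $f$ is twice continuously differentiable, and it and its derivatives decay at a normal rate.
Thus
\[
0=\int\operatorname{div}(\chi^2\nabla f)
=\int f\Bigl(\chi^2\nabla^2\ln f+|\chi\nabla\ln f+\nabla\chi|^2-|\nabla\chi|^2\Bigr).
\]
Dropping the middle term gives $\frac{\Lambda k}{4\rho}\,\E\chi^2\le512\rho^2\Lambda/k$.
The probability in the lemma is at most $\E\chi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Constants.}
Choose $\eta\in(0,\varepsilon)$ with
\begin{equation}
(1+\eta)^4(1+2\eta)^2/(1-\eta)\le1+\varepsilon .
\label{eq:eta}
\end{equation}
This fixes $a,\tau,\zeta,\kappa$, and it gives $1/a\le2$.
Choose an integer $\rho\ge2$ so large that
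\begin{equation}
(1-1/\rho)\,a-2(\tau+1)/\rho\ \ge\ (1+1/\rho)(1+\eta)^{-4}.
\label{eq:rho}
\end{equation}
Choose $0<c\le\eta/40$ so that $\rho^R$ and $\kappa^{-R}$ are at most $M^{\eta/20}$ whenever $R\le c\ln M$.
Put
\[
k=\lceil M^{\eta/20}\rceil,\qquad N_j=\rho^{R-j}k,\qquad b=\sqrt{2(1-\eta)\ln M},\qquad s=(1+2\eta)\Delta/b .
\]
For large $M$, every $N_j$ lies in the range of Lemma~\ref{lem:list}.
Draw $\theta\sim\Nor(0,\rho s^2I_{N_0})$ and run Algorithm~\ref{alg}.
Call a round \emph{productive} if it has at least $\varepsilon M$ approvals, and let $J$ be the number of productive rounds.
Write $x_j=(\hat\theta_j-\theta)/s$, which lies in $E_j$.

\emph{Step 1: each productive round yields an accurate guess.}
In a productive round at stage $j$, Lemma~\ref{lem:list}(b) gives
\[
w(K)\le\sqrt{N_j}\,\Bigl(\frac{1+\eta}{1+2\eta}+\frac{5\sqrt{2\rho}}{\varepsilon b}\Bigr)\le\sqrt{N_j}
\]
for large $M$, so Lemma~\ref{lem:filter} applies whenever $x_j\in K$.
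Let $\mathcal B$ be the event that $|x_0|^2>2\rho N_0$, or that some productive round has $x_j\in K$ and $|\mathcal T|<\kappa\tau$.
By Chebyshev's inequality and Lemma~\ref{lem:filter},
\begin{equation}
\Pr(\mathcal B)\le\frac2k+\frac{3R}{\zeta^2k}.
\label{eq:bad}
\end{equation}
Outside $\mathcal B$ we have $|\theta|\le s\sqrt{2\rho N_0}\le\Delta M^\varepsilon$ for large $M$.

Suppose that neither $\mathcal B$ nor (A) occurs.
We show by induction that $|x_j|^2\le2\rho N_j$ for all $j\le J$.
This holds for $j=0$.
At stage $j$,
\begin{equation}
\psi(u_i)-\delta_i=(1+\eta)\Delta-s\ip{u_i}{x_j}.
\label{eq:gap}
\end{equation}
This is positive for every approved $i$, so $x_j\in K$ in a productive round.
Then $t_{j+1}\in\mathcal T$.
Since $x_{j+1}=x_j-m_{t_{j+1}}$,
\begin{equation}
|x_{j+1}|^2\le\frac{N_j}{a+t_{j+1}}\le2N_j=2\rho N_{j+1},
\label{eq:accurate}
\end{equation}
which completes the induction.

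By \eqref{eq:gap}, a submission fails to be $\Delta$-beneficial only if $\ip{u_i}{x_j}>\eta b/(1+2\eta)$.
By Lemma~\ref{lem:list}(a) and Markov's inequality, the fraction of such submissions in a round is at most $4\rho(1+2\eta)^2/(\eta b)^2$.
This is at most $\varepsilon$ for large $M$, which proves the first part of (B).

\emph{Step 2: the posterior.}
Let $\Pr_0$ be the law of the same experiment when every $t_j$ is instead drawn uniformly from $[0,\tau]$, independently of everything else.
In the actual experiment, the conditional density of each $t_j$ is at most $1/\kappa$ times the uniform density.
All other conditional laws are the same, so
\begin{equation}
\Pr(\,\cdot\,)\le\kappa^{-R}\,{\Pr}_0(\,\cdot\,).
\label{eq:dom}
\end{equation}

Under $\Pr_0$, condition on $Z$ and on all of the procedure's randomness.
Then condition, in the order they are generated, on each $t_j$, the value $\xi_{t_j}$ simulated in that round, and $E_j$.
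We claim that after $j$ productive rounds, $\theta$ has a conditional density on $\hat\theta_j+E_j$ proportional to
\begin{equation}
\exp\bigl(\ip{v_j}z-\Lambda_j|z|^2/2\bigr)\prod_{l=1}^j|z-\hat\theta_l|^{N_{l-1}-N_l},
\qquad
\Lambda_j=1+\frac1{s^2}\Bigl(\frac1\rho+\sum_{l=1}^jt_l\Bigr),
\label{eq:post}
\end{equation}
where $v_j$ and the $\hat\theta_l$ are functions of the conditioning variables.

For $j=0$ this is the normal posterior given $Z$.
At stage $j$, the submissions are functions of $\hat\theta_j$ and $E_j$.
The decisions, and hence $K$ and whether the round is productive, are then functions of variables already conditioned on.
So they do not change the density.
In a productive round, observing $t=t_{j+1}$ and $\xi_t$ multiplies it by
\[
\exp\bigl(\ip{\xi_t}{\hat\theta_j-z}/s-t|\hat\theta_j-z|^2/(2s^2)\bigr).
\]
This adds $t/s^2$ to $\Lambda_j$, and it determines $\hat\theta_{j+1}\in\hat\theta_j+E_j$.
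Now apply Lemma~\ref{lem:subspace} to $\theta-\hat\theta_{j+1}$ in $E_j$.
Conditioning on $E_{j+1}$ restricts the density to $\hat\theta_{j+1}+E_{j+1}$ and multiplies it by $|z-\hat\theta_{j+1}|^{N_j-N_{j+1}}$.
This proves \eqref{eq:post}.

At the end of the experiment, the dimension $N_J$ and all exponents in \eqref{eq:post} are at least $k$.
Apply Lemma~\ref{lem:laplace} conditionally and then use \eqref{eq:dom}.
Except with probability $2048\rho^3\kappa^{-R}/k^2$,
\begin{equation}
\sum_{j=1}^J\frac{N_{j-1}-N_j}{s^2|x_j|^2}<\Bigl(1+\frac1\rho\Bigr)\Lambda_J .
\label{eq:budget}
\end{equation}
This probability and the bound in \eqref{eq:bad} sum to at most $M^{-c}$ for large $M$.

\emph{Step 3: counting productive rounds.}
Suppose that \eqref{eq:budget} holds, that neither $\mathcal B$ nor (A) occurs, and that $J\ge1$.
Substitute \eqref{eq:accurate} into \eqref{eq:budget} and multiply by $s^2$:
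\[
\Bigl(1-\frac1\rho\Bigr)\Bigl(Ja+\sum_jt_j\Bigr)<\Bigl(1+\frac1\rho\Bigr)\Bigl(s^2+\frac1\rho+\sum_jt_j\Bigr).
\]
Since $\sum_jt_j\le J\tau$ and $(1+1/\rho)/\rho\le2J/\rho$, this gives
\[
J\,\bigl[(1-1/\rho)\,a-2(\tau+1)/\rho\bigr]<(1+1/\rho)\,s^2 .
\]
By \eqref{eq:rho} and \eqref{eq:eta}, $J<(1+\eta)^4s^2\le(1+\varepsilon)\Delta^2/(2\ln M)$.
This is the second part of (B), which is trivial when $J=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
The upper bound is \eqref{eq:split}.
For the lower bound, fix $\varepsilon\le1/4$ and suppose that $R\le c\ln M$, with $c$ from Theorem~\ref{thm:main}.
Take a valid procedure with margin $\Delta$ on the linear test set of that theorem.
Its guarantees hold for every $\theta$, and hence under the prior.
With probability at least $1-\alpha-\beta-M^{-c}$, which is positive for large $M$, statement (B) holds and no round denies more than $M/2$ modifications that are $\Delta$-beneficial.
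Every round then has at least $(1/2-\varepsilon)M\ge\varepsilon M$ approvals, so
\[
\Delta^2\ge\frac{2R\ln M}{1+\varepsilon}.
\]
If $R=o(\ln M)$, this holds eventually for every $\varepsilon$, which proves the first claim.
For the second, take $\varepsilon=1/4$ and use only the first $\min\{R,\lfloor c\ln M\rfloor\}$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Fix $\varepsilon\le1/10$ and take $c$ from Theorem~\ref{thm:main}.
Put $R=\lfloor(c/2)\ln T\rfloor$ and $M=\lfloor T/R\rfloor$.
For large $T$ we have $\ln M\ge\frac12\ln T$, so $R\le c\ln M$.
The developer of Theorem~\ref{thm:main} submits each batch one modification at a time, and fills any remaining slots arbitrarily.

With positive probability, (B) holds and at most $T/2$ modifications that are $\Delta$-beneficial are denied.
A batch with fewer than $\varepsilon M$ approvals denies at least $(1-2\varepsilon)M\ge0.8M$ of them.
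There are thus at most $T/(1.6M)\le2R/3$ such batches for large $T$.
By (B), $R/3\le1.1\,\Delta^2/(2\ln M)$.
Hence $\Delta^2\ge\frac3{10}R\ln T$, and taking $\varepsilon=1/10$ gives an absolute constant $c_2$.
\end{proof}

\section{Hypothesis test details for classification accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $Y$ be a uniform sign and let $X=Y\mu+\Nor(0,I_N)$.
For a unit vector $u$, the classifier $\operatorname{sign}\ip uX$ has accuracy $\Phi(\ip u\mu)$, where $\Phi$ is the standard normal distribution function.

We turn a procedure for accuracy into one for the linear test set with $\theta=\sqrt n\,\mu$.
Given $Z\sim\Nor(\theta,I_N)$, draw independent uniform signs $Y_i$ and independent standard normal vectors $G_i$, and set
\[
X_i=Y_i\bigl(Z/\sqrt n+G_i-\bar G\bigr),\qquad i=1,\dots,n .
\]
The pairs $(X_i,Y_i)$ are IID from the population above.
Translate a submission $(u,\delta)$ into the classifier $\operatorname{sign}\ip uX$ with threshold $\Phi(\delta/\sqrt n)$.
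The two null hypotheses are equivalent, so the new procedure is valid.

Fix $\varepsilon<\min\{\nu,1/10\}$ and put $\Delta=(1+\varepsilon)\gamma\sqrt{2\pi n}$.
In both parts of the theorem, the batch size $M$ of the attack satisfies $\gamma\le M^{-\nu}$.
On the event $|\theta|\le\Delta M^\varepsilon$ of Theorem~\ref{thm:main},
\[
\frac{|\theta|+\Delta}{\sqrt n}\le4\sqrt{2\pi}\,M^{\varepsilon-\nu}\to0 .
\]
On that event, the accuracy of a $\Delta$-beneficial submission exceeds its threshold by at least
\[
\Phi\Bigl(\frac{\ip u\theta}{\sqrt n}\Bigr)-\Phi\Bigl(\frac{\ip u\theta-\Delta}{\sqrt n}\Bigr)
\ge(1+\varepsilon)\,\gamma\,\exp\Bigl(-\frac{(|\theta|+\Delta)^2}{2n}\Bigr)\ge\gamma
\]
for large $M$.
The proofs of Theorems~\ref{thm:batch} and~\ref{thm:seq} need the guarantees of the procedure only on this event.
They therefore apply with $\Delta^2=2\pi(1+\varepsilon)^2\gamma^2n$.
Solving for $n$ gives the bounds with constant $c_\nu$.
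Letting $\varepsilon\to0$ gives the bound for $R=o(\ln M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use only $T'=\lfloor\min\{T,1/\gamma\}\rfloor$ queries, and the populations of the previous proof.
That proof needs the guarantees of the procedure only when $|\mu|\le1$.
Round $X$ to a finite grid that is wide and fine enough that, for $|\mu|\le1$, the accuracy of every classifier $\operatorname{sign}\ip uX$ changes by at most $\gamma$.
This is possible because $\ip uX$ has density at most one and the tails of $|X|$ are uniformly small.
Query the accuracy on the rounded data, and approve when the answer exceeds the threshold by more than $2\gamma$.
With probability at least $2/3$, no unacceptable classifier is approved and every $5\gamma$-beneficial one is.
For large $T'$ we have $5\gamma\le(T')^{-1/2}$.
Theorem~\ref{thm:acc}(b), with $\alpha=\beta=1/3$ and $\nu=1/2$, gives $n=\Omega(\ln^2T'/\gamma^2)$.
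\end{proof}

\end{document}
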